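# MIXTURE PROPORTIONS, MAXIMUM LIKELIHOOD AND A ONE-PASS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a mixture overlap heavily, the number of EM iterations needed to reach the level of sampling error can be proportional to the sample size. We show that, for the proportions of $m$ known component densities, a constant multiple of the work of one iteration is enough. We give a multiplicative recursion which reads $N$ independent, identically distributed observations once, spends $O(m)$ operations on each, and stores $O(m)$ numbers. With probability at least $1-\delta$, its output has expected log-likelihood within $Cm\log(m/\delta)/N$ of the maximum. The constant $C$ is large but absolute. No separation, bound on density ratios, lower bound on the proportions or correct specification is assumed. The earlier guarantees known to us at this cost and in this generality decrease like $N^{-1/2}$. For fixed small $\delta$, both the sample size and the total work are optimal in the worst case up to a factor $O(\log m)$. A variant is asymptotically efficient when the true proportions are positive and the information is nonsingular. For mixtures from an exponential family with unknown parameters in a bounded set, and data whose sufficient statistic has exponential tails, we obtain a one-pass density estimate, not itself a mixture from the family, with loss of order $1/N$ up to logarithmic factors.

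**Key words.** mixture densities, maximum likelihood, EM algorithm, recursive estimation, variance reduction, exponential families

## 1. Introduction

Let $p_1,\dots,p_m$ be known densities, $m\ge2$, and write

$$p(x\mid\alpha)=\sum_{i=1}^m\alpha_ip_i(x).\tag{1.1}$$

The vector $\alpha$ of proportions is to be estimated from independent observations $x_1,\dots,x_N$ on a random variable $X$. Our only assumption is that $0<\sum_ip_i(X)<\infty$ with probability 1. Let $\alpha^*$ maximize the expected log-likelihood over the simplex, and define the *loss* of $\alpha$ by

$$R(\alpha)=E\log\frac{p(X\mid\alpha^*)}{p(X\mid\alpha)}.\tag{1.2}$$

If $X$ has a density of the form (1.1), then $R$ is the Kullback–Leibler divergence from the true density to the fitted one. Randomly labeled and censored samples are included by making the label, when there is one, part of $x$.

*Example* 1.1. In RNA sequencing, each observed fragment comes from one of $m$ known transcripts, and the proportions measure their abundance. The number $m$ is too large for $m\times m$ matrices to be convenient, and $N$ is so large that one prefers not to store the sample [23]. Some transcripts are nearly identical, while others are absent or very rare.

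The survey of Redner and Walker [22] draws attention to the way in which statistical and numerical difficulties compound in mixture problems. For two overlapping normal components, their Table 3.3 calls for samples on the order of a million, and their Table 6.1 records hundreds or thousands of EM iterations, each of which reads the whole sample. They point out that numerical precision far below the sampling error has little value. They also value EM for its low storage and its cheap iterations, and they end by asking whether it can be made faster.

These observations suggest a sharp question. *Can one reach the level of sampling error with the storage of EM and the work of a bounded number of its iterations, however poorly the components are separated?* For the proportions in (1.1), this means a loss of about $m/N$ with $O(m)$ stored numbers and $O(mN)$ operations.

Our main result, Theorem 4.1, gives an affirmative answer up to a factor $O(\log m)$ in the loss. A single pass through the sample yields $\hat\alpha$ with

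$$R(\hat\alpha)\le C\,\frac{m\log(m/\delta)}{N}\tag{1.3}$$

with probability at least $1-\delta$. The same constant $C$ serves for all components and all distributions of $X$. In operation counts, an exponential or an evaluation of one $p_i(x)$ is regarded as one operation.

Earlier work is reviewed in §2. In §3 we introduce the property of an approximate maximizer which our algorithm preserves. The algorithm is defined and (1.3) is proved in §4. In §5 we treat exponential families with unknown component parameters. In §6 we prove lower bounds, for arbitrary procedures and for EM, and establish the asymptotic efficiency of a variant.

## 2. A review of the literature

**2.1. Methods which use the whole sample at each step.** The EM algorithm [7] for proportions converges globally under the conditions of [22, Thm. 4.2]. From the uniform starting point, its error in average log-likelihood after $j$ iterations is at most $(\log m)/j$; see Zhao [28] and the recent unified treatment of Chu and Li [5]. An error of order $m/N$ is therefore assured after about $(N/m)\log m$ passes. Accelerated methods are studied by Hanzely, Richtárik and Xiao [12]. Even the rate $j^{-2}$ which they observe empirically would leave about $\sqrt{N/m}$ passes.

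**2.2. Recursive methods.** Recursive estimates were proposed by Kazakos [16], Smith and Makov [24] and Titterington [25]. Cappé and Moulines [3] proved that an averaged online EM algorithm is asymptotically efficient under regularity conditions. Such results concern a fixed model and are not uniform in the separation.

Uniform results come mostly from the equivalent problem of portfolio selection. With $O(m)$ work per observation, the analysis of Orseau, Lattimore and Legg [21] gives expected loss $O(\sqrt{m\log m/N})$. Tsai, Cheng and Li [26] reach loss $\varepsilon$ in $m^2/\varepsilon^2$ operations, up to logarithmic factors. By comparison, (1.3) requires $O(m^2\log m/\varepsilon)$ operations for fixed $\delta$.

Faster statistical rates have been obtained at greater cost. Expected loss $O(m\log N/N)$ follows from Cover's universal portfolio [6] or from the method of Jézéquel, Ostrovskii and Gaillard [14], both of which use the entire past at each step. The methods of Zimmert, Agarwal and Kale [29] and of Mhammedi and Rakhlin [20] maintain $m\times m$ matrices and give loss $m^2/N$, up to logarithmic factors.

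Koren [17] asked whether the fast rate for stochastic exp-concave optimization can be reached with nearly linear work per observation. For general losses with bounded gradients, Mhammedi and Gatmiry [19] obtained total work of about $m^3/\varepsilon$. Theorem 4.1 gives linear work per observation for the logarithmic loss on the simplex, whose gradients are unbounded. It makes no claim about other exp-concave losses.

**2.3. Sources of the method.** Our recursion is an exponentiated gradient step, as used for mixtures by Helmbold et al. [13]. It is combined with the control variate of Johnson and Zhang [15], in the streaming form of Frostig et al. [11], and with a pull toward the reference point like that of Allen-Zhu [1]. Variance reduction has been applied to EM in [4] and to Bregman methods in [8]. The guarantees in [4], [8] and [11] involve conditioning or regularity constants. For least squares, rates of order $1/N$ without strong convexity are due to Bach and Moulines [2] and Flammarion and Bach [9].

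We also use a logarithmic barrier. Ratios of a comparison vector to the iterates, like those in (3.3) below, are used to cancel errors in [18] and [29]. What is new here is the use of step lengths proportional to the reference proportions, together with the centering property and the error bound of §3. These remove all problem-dependent constants.

## 3. The likelihood and centered vectors

Products, quotients, exponentials and inequalities of vectors are understood componentwise. We write $\mathbf 1=(1,\dots,1)^T$ and $|w|=\sum_i|w_i|$, and we use (1.1) for all $w\ge0$. The function

$$L(w)=E\log\frac{p(X\mid w)}{p(X\mid\mathbf 1)}$$

is concave and upper semicontinuous, and it is finite and smooth for $w>0$. In particular, a maximizer $\alpha^*$ over the simplex exists. Set $\omega(r)=r-1-\log r$ and

$$\Delta(w)=|w|-1+L(\alpha^*)-L(w)=\omega(|w|)+R(w/|w|),\tag{3.1}$$

with $\Delta(0)=\infty$. Then $\Delta$ is convex and nonnegative, and $\Delta(\alpha^*)=0$. Since $\log r\le r/2$, we have $|w|\le2\Delta(w)+2$. By (3.1), it suffices to make $\Delta$ small and to normalize at the end.

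Fix a reference vector $y>0$. The posterior probabilities of the components at $y$ are

$$\tau_i(x)=\frac{y_ip_i(x)}{p(x\mid y)},\qquad i=1,\dots,m.$$

We write $\tau=\tau(X)$. Note that $\langle\tau,s\rangle=p(X\mid ys)/p(X\mid y)$. For $s\ge0$, define

$$B(s)=E\,\omega(\langle\tau,s\rangle)=\Delta(ys)-\Delta(y)-\langle\nabla\Delta(y),ys-y\rangle.\tag{3.2}$$

For $\lambda>0$ and $w\ge0$, define

$$\begin{aligned}G_\lambda(y,w)&=\langle\nabla\Delta(y),y-w\rangle+\lambda\sum_{i=1}^m\frac{w_i}{y_i}\\&=|y|-|w|-1+E\frac{p(X\mid w)}{p(X\mid y)}+\lambda\sum_{i=1}^m\frac{w_i}{y_i}.\end{aligned}\tag{3.3}$$

The second expression shows that $G_\lambda$ is convex in $y$ and affine in $w$. If $w=ys$ and $\Delta(w)<\infty$, then

$$G_\lambda(y,w)=\Delta(y)-\Delta(w)+B(s)+\lambda|s|.\tag{3.4}$$

A vector with small loss may still give far too little weight to a component that a better solution needs. The following definition limits this for all good solutions at once.

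*Definition.* A vector $y>0$ is *$\varepsilon$-centered* if, with $\lambda=\varepsilon/(16m)$,

$$G_\lambda(y,w)\le\varepsilon\quad\text{for every }w\ge0\text{ with }\Delta(w)\le\varepsilon.$$

**LEMMA 3.1.** *The vector $\mathbf 1$ is $2m$-centered. If $y$ is $\varepsilon$-centered and $\lambda=\varepsilon/(16m)$, then $\Delta(y)\le\varepsilon$ and*

$$B(s)+\lambda|s|\le2\Delta(ys)+\varepsilon\quad\text{for all }s\ge0.\tag{3.5}$$

*Proof.* If $\varepsilon=2m$ and $\Delta(w)\le\varepsilon$, then $\lambda=1/8$ and $|w|\le4m+2$. Since $p(X\mid w)\le|w|\,p(X\mid\mathbf 1)$, we have

$$G_\lambda(\mathbf 1,w)\le m-1+|w|/8\le2m.$$

Now let $y$ be $\varepsilon$-centered. By (3.4),

$$0\le\Delta(y)\le G_\lambda(y,\alpha^*)\le\varepsilon.$$

Suppose that $\varepsilon<\Delta(w)<\infty$. Put $\theta=\varepsilon/\Delta(w)$ and $w'=(1-\theta)\alpha^*+\theta w$. Then $\Delta(w')\le\varepsilon$ by convexity, and so

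$$\theta G_\lambda(y,w)\le G_\lambda(y,w')\le\varepsilon.$$

Thus $G_\lambda(y,w)\le\max\{\varepsilon,\Delta(w)\}$ for all $w$, and (3.5) follows from (3.4). This completes the proof.

Our algorithm estimates a gradient once and then uses the estimate many times. Its iterates therefore depend on the estimation error, and we need a bound on the effect of that error at every point simultaneously. A bound in the inverse information norm alone is insufficient, because $B(s)$ grows only linearly for large $s$.

We use Freedman's inequality [10]. If $S$ is a sum of martingale differences, each bounded in absolute value by $b$, whose conditional variances sum to at most $V$, then

$$P(|S|\ge u)\le2\exp\{-u^2/(2V+2bu)\}.$$

Below, $E_k$ denotes conditional expectation given all observations read before $x_k$.

**LEMMA 3.2.** *Fix $y>0$ and $\lambda>0$. Let $\tau_k=\tau(x_k)$, and let $\psi_k$ be a scalar determined by $x_k$ and the earlier observations, with $|\psi_k|\le15$. Set*

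$$\chi=\frac1n\sum_{k=1}^n\bigl(\psi_k\tau_k-E_k[\psi_k\tau_k]\bigr).$$

*With probability at least $1-4m\exp\{-n\lambda/(2\cdot10^7)\}$,*

$$|\langle\chi,s-\mathbf 1\rangle|\le\frac1{100}\bigl(B(s)+\lambda|s|+\lambda m\bigr)\quad\text{for all }s\ge0.\tag{3.6}$$

*Proof.* Let $H=E[\tau\tau^T]+\lambda I$ and $\sigma=1/200$. If $f$ is a fixed vector with $f^THf\le1$, then $E\langle f,\tau\rangle^2\le1$. Since $\tau$ is a probability vector, we also have $|\langle f,\tau\rangle|\le\|f\|_2\le\lambda^{-1/2}$. Freedman's inequality with $b=30\lambda^{-1/2}$ and $V=225n$ gives

$$P\bigl(|\langle f,\chi\rangle|\ge\sigma\sqrt\lambda\bigr)\le2\exp(-n\sigma^2\lambda/452).$$

Apply this to the columns of $\sqrt\lambda H^{-1}$ and of $H^{-1/2}$, all of which satisfy $f^THf\le1$. With the stated probability, the vector $h=H^{-1}\chi$ then satisfies

$$\max_i|h_i|\le\sigma,\qquad h^THh\le\sigma^2\lambda m.\tag{3.7}$$

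For any $s\ge0$,

$$\langle\chi,s-\mathbf 1\rangle=E\bigl[\langle\tau,h\rangle(\langle\tau,s\rangle-1)\bigr]+\lambda\langle h,s-\mathbf 1\rangle.$$

If $|q|\le1/2$, then maximization over $r$ gives

$$q(r-1)-\omega(r)\le-q-\log(1-q)\le q^2.$$

The first bound in (3.7) allows the choice $q=\pm\langle\tau,h\rangle/(2\sigma)$. Hence

$$|\langle\chi,s-\mathbf 1\rangle|\le2\sigma B(s)+\frac{E\langle\tau,h\rangle^2}{2\sigma}+\sigma\lambda(|s|+m).$$

The second bound in (3.7) now yields (3.6), and the proof is complete.

## 4. The one-pass algorithm

The algorithm proceeds in stages, each of which uses new observations. Set

$$\eta=10^{-3},\qquad M=32m,\qquad C_0=10^9.$$

We have made no attempt to optimize these constants.

A *stage at level $\varepsilon$* receives a vector $y>0$ and integers $n'\ge n$. It computes all posterior probabilities at $y$, sets $\lambda=\varepsilon/(16m)$, and proceeds as follows.

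1. Read $n'$ observations, and let $\bar\tau$ be the average of their posterior vectors.

2. Set $v_1=\mathbf 1$. For $k=1,\dots,n$, read one observation, call its posterior vector $\tau_k$, and compute

$$\rho_k=\frac{\mathbf 1+15v_k}{16},\qquad r_k=\langle\tau_k,\rho_k\rangle,\qquad g_k=\Bigl(1-\frac1{r_k}\Bigr)\tau_k-\frac{\lambda}{2\rho_k},\tag{4.1}$$

$$v_{k+1}=\min\bigl\{v_k\exp[-\eta(y-\bar\tau+g_k)],\;M\mathbf 1\bigr\}.\tag{4.2}$$

3. Return $y^+=y\bar\rho$, where $\bar\rho=n^{-1}\sum_{k=1}^n\rho_k$.

The vector $\bar\tau$ is exactly the EM iterate from $y$ for the observations of step 1. Step 2 uses further observations to decide how far to pursue, and how to correct, the change which EM proposes. A stage stores five vectors of length $m$ and performs $O(m)$ operations per observation.

Given $N$ and $0<\delta\le1/2$, let $J$ be the largest positive integer such that

$$4C_02^J\log(m/\delta)\le N,$$

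and let $J=0$ if there is none. Start from $y=\mathbf 1$. For $j=0,\dots,J-1$, run a stage with

$$\varepsilon_j=2^{1-j}m,\qquad\delta_j=2^{j-J}\delta,\qquad n'=n=n_j=\Bigl\lceil C_0\frac m{\varepsilon_j}\log\frac m{\delta_j}\Bigr\rceil,\tag{4.3}$$

and replace $y$ by $y^+$. The estimate is $\hat\alpha=y/|y|$.

**THEOREM 4.1.** *Let $p_1,\dots,p_m$ be known, and let the observations be independent copies of any $X$ for which $0<p(X\mid\mathbf 1)<\infty$ with probability 1. For $0<\delta\le1/2$, the algorithm reads at most $N$ observations, once each, with $O(m)$ storage and $O(m)$ operations per observation. With probability at least $1-\delta$,*

$$R(\hat\alpha)\le16C_0\,\frac{m\log(m/\delta)}N.$$

The proof rests on the following fact about a single stage.

**THEOREM 4.2.** *Suppose that $y$ is $\varepsilon$-centered, where $0<\varepsilon\le2m$. Suppose also that $0<\delta\le1/2$ and*

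$$n'\ge n\ge C_0(m/\varepsilon)\log(m/\delta).$$

*Then a stage at level $\varepsilon$ returns an $(\varepsilon/2)$-centered vector with probability at least $1-\delta$.*

*Proof.* Put

$$z_k=y\rho_k,\qquad c=y-\bar\tau,\qquad d_k=\frac{(r_k-1)^2}{r_k},\qquad\bar\Delta=\frac1n\sum_{k=1}^n\Delta(z_k).$$

We have $\lambda\le1/8$ and $v_k\le\frac{16}{15}\rho_k$. The number $r_k$ and all components of $\rho_k$ lie in $[1/16,M]$. It follows that

$$|1-1/r_k|\le15,\qquad g_k\ge-16\cdot\mathbf 1,\qquad0\le d_k\le M.$$

Throughout the proof, $s$ is any nonnegative vector with $|s|\le M$, and $w=ys$.

*(i) A deterministic inequality.* For scalars, let $K(s,v)=s\log(s/v)-s+v\ge0$. Consider one component of one step (4.2), and omit subscripts. Then

$$\eta(c+g)(v^+-s)\le(s-v^+)\log\frac{v^+}v=K(s,v)-K(s,v^+)-K(v^+,v).$$

The inequality is an equality if the truncation at $M$ is inactive. Otherwise it follows from $v^+=M\ge s$ and $\log(v^+/v)\le-\eta(c+g)$. Maximizing over $v^+$ and using $\eta g\ge-1$, we also obtain

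$$\eta g(v-v^+)-K(v^+,v)\le v(e^{-\eta g}-1+\eta g)\le\eta^2vg^2.$$

Together these give

$$(c+g)(v-s)\le\frac{K(s,v)-K(s,v^+)}\eta+c(v-v^+)+\eta vg^2.$$

We sum over components and steps. The first two terms telescope. For these we have $\sum_iK(s_i,1)\le M\log M+m$ and, since $|y|\le2\varepsilon+2\le M$,

$$\langle c,\mathbf 1-v_{n+1}\rangle\le|y|+M\le2M.$$

For the third term, $\tau_{ki}^2\le\tau_{ki}$ gives

$$\sum_iv_{ki}g_{ki}^2\le\frac{16}{15}\bigl(2d_k+8\lambda^2m\bigr)\le\frac{32}{15}d_k+\frac\varepsilon{15}.$$

Therefore

$$\sum_{k=1}^n\langle c+g_k,v_k-s\rangle\le\frac{M\log M+m}\eta+2M+\frac{n\eta\varepsilon}{15}+\frac{32\eta}{15}\sum_{k=1}^nd_k.\tag{4.4}$$

*(ii) Separation of the sampling errors.* Define

$$\zeta=\bar\tau-E\tau,\qquad\xi_k=(1-1/r_k)\tau_k-E_k[(1-1/r_k)\tau_k],\qquad\bar\xi=\frac1n\sum_{k=1}^n\xi_k.$$

Since $y\nabla\Delta(z_k)=y-E_k[\tau_k/r_k]$, we can write

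$$c+g_k=\Bigl(y\nabla\Delta(z_k)-\frac\lambda{2\rho_k}\Bigr)+\xi_k-\zeta.$$

Now $yv_k=z_k+(z_k-y)/15$. By convexity and Lemma 3.1,

$$\langle\nabla\Delta(z_k),z_k-y\rangle\ge\Delta(z_k)-\Delta(y)\ge-\varepsilon.$$

Moreover, $(\lambda/2)\sum_iv_{ki}/\rho_{ki}\le\varepsilon/30$. Hence

$$\Bigl\langle y\nabla\Delta(z_k)-\frac\lambda{2\rho_k},\,v_k-s\Bigr\rangle\ge G_{\lambda/2}(z_k,w)-\frac\varepsilon{10}.\tag{4.5}$$

For the errors, use $v_k-\mathbf 1=\frac{16}{15}(\rho_k-\mathbf 1)$ and $\langle\tau_k,\rho_k-\mathbf 1\rangle=r_k-1$ to obtain

$$\langle\xi_k-\zeta,v_k-s\rangle=\frac{16}{15}(d_k-E_kd_k)-\frac{16}{15}\langle\zeta,\rho_k-\mathbf 1\rangle-\langle\xi_k-\zeta,s-\mathbf 1\rangle.\tag{4.6}$$

Substitution of (4.5) and (4.6) in (4.4) yields

$$\begin{aligned}\frac1n\sum_kG_{\lambda/2}(z_k,w)\le{}&\frac\varepsilon{10}+\frac{\eta\varepsilon}{15}+\frac1n\Bigl(\frac{M\log M+m}\eta+2M\Bigr)\\&+\frac{16}{15n}\sum_k\bigl[E_kd_k-(1-2\eta)d_k\bigr]\\&+\frac{16}{15}\langle\zeta,\bar\rho-\mathbf 1\rangle+\langle\bar\xi-\zeta,s-\mathbf 1\rangle.\end{aligned}\tag{4.7}$$

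*(iii) Control of the sampling errors.* Since $\log(12m/\delta)\le3\log(m/\delta)$, the assumption on $n$ makes the failure probability in Lemma 3.2 at most $\delta/3$. Thus (3.6) holds for both $\chi=\zeta$ and $\chi=\bar\xi$, except with probability at most $2\delta/3$.

Next, $e^{-u}\le1-(1-\eta)u$ for $0\le u\le\eta$. The partial products of

$$\exp\Bigl\{\frac\eta M\bigl[(1-\eta)E_kd_k-d_k\bigr]\Bigr\}$$

therefore form a supermartingale. By Markov's inequality, except with probability at most $\delta/3$,

$$\sum_kd_k\ge(1-\eta)\sum_kE_kd_k-\frac M\eta\log\frac3\delta.$$

This implies

$$\sum_k\bigl[E_kd_k-(1-2\eta)d_k\bigr]\le3\eta\sum_kE_kd_k+\frac M\eta\log\frac3\delta.\tag{4.8}$$

From now on we work outside these three exceptional events, none of which depends on $s$.

Integration of $\omega'(r)=1-1/r$ gives $\omega(r)\ge(r-1)^2/(2\max\{r,1\})$. Thus $d_k\le32\,\omega(r_k)$, and (3.5) gives

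$$E_kd_k\le32B(\rho_k)\le32\bigl(2\Delta(z_k)+\varepsilon\bigr).\tag{4.9}$$

The first term on the right of (4.8) consequently contributes at most $0.103(2\bar\Delta+\varepsilon)$ to (4.7). By (3.6), (3.5) and convexity of $\Delta$,

$$\frac{16}{15}\langle\zeta,\bar\rho-\mathbf 1\rangle\le\frac{16}{1500}\Bigl(2\bar\Delta+\varepsilon+\frac\varepsilon{16}\Bigr)\le0.012(2\bar\Delta+\varepsilon).$$

Finally,

$$\frac1n\Bigl(\frac{M\log M+m}\eta+2M+\frac{16M}{15\eta}\log\frac3\delta\Bigr)\le\frac{2\cdot10^5\,m\log(m/\delta)}n\le0.01\,\varepsilon.$$

Collecting terms, we find that, for every $s\ge0$ with $|s|\le M$,

$$\frac1n\sum_kG_{\lambda/2}(z_k,ys)\le0.3\,\varepsilon+\frac{\bar\Delta}4+\langle\bar\xi-\zeta,s-\mathbf 1\rangle.\tag{4.10}$$

*(iv) Centering of the output.* Let $w$ be any vector with $\Delta(w)\le\varepsilon/2$, and put $s=w/y$. By (3.5), $B(s)+\lambda|s|\le2\varepsilon$. In particular $|s|\le2\varepsilon/\lambda=M$, so (4.10) applies. By (3.6), its last term is at most

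$$\frac2{100}\Bigl(2\varepsilon+\frac\varepsilon{16}\Bigr)\le0.05\,\varepsilon.$$

Hence

$$\frac1n\sum_kG_{\lambda/2}(z_k,w)\le0.35\,\varepsilon+\frac{\bar\Delta}4.\tag{4.11}$$

Take $w=\alpha^*$. By (3.4), applied at each $z_k$, the left side is at least $\bar\Delta$. Since $\bar\Delta$ is finite, it follows that

$$\bar\Delta\le\varepsilon/2.\tag{4.12}$$

For every $w$ with $\Delta(w)\le\varepsilon/2$, (4.11) and the convexity of $G_{\lambda/2}$ in its first argument now give $G_{\lambda/2}(y^+,w)\le\varepsilon/2$. This completes the proof.

*Proof of Theorem* 4.1. Write $\ell=\log(m/\delta)\ge\log4$. Then $\log(m/\delta_j)\le\ell\,(1+(J-j)/2)$, and the number of observations read is

$$2\sum_{j<J}n_j\le2C_02^J\ell\sum_{i\ge1}2^{-i}(1+i/2)=4C_02^J\ell.$$

This is at most $N$ when $J\ge1$, and nothing is read when $J=0$.

The starting vector is $\varepsilon_0$-centered by Lemma 3.1. Apply Theorem 4.2 to each stage, conditionally on the preceding ones. Since $\sum_j\delta_j<\delta$, the final $y$ is $2^{1-J}m$-centered with probability at least $1-\delta$. By (3.1) and Lemma 3.1,

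$$R(\hat\alpha)\le\Delta(y)\le2^{1-J}m.$$

The definition of $J$ gives $N<8C_02^J\ell$, and the theorem follows.

Because the distribution of $X$ is arbitrary, it may be the empirical distribution of a given sample. Theorem 4.1 then becomes a statement about computing the maximum-likelihood estimate.

**COROLLARY 4.3.** *Consider any finite sample with $0<p(x_k\mid\mathbf 1)<\infty$ for each $k$. Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. When applied to $O(m\log(m/\delta)/\varepsilon)$ observations drawn from this sample with replacement, the algorithm maximizes the average log-likelihood to within $\varepsilon$ with probability at least $1-\delta$. It uses $O(m^2\log(m/\delta)/\varepsilon)$ operations, whatever the size of the sample.*

## 5. The algorithm for mixtures of densities from exponential families

We now let the component parameters and the number of components be unknown. Consider an exponential family

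$$q(x\mid\theta)=a(\theta)^{-1}b(x)e^{\theta^Tt(x)},\qquad\theta\in\Theta\subset R^\nu.$$

Let $\mathcal F$ be the set of all mixtures, finite or infinite, of its members. The method is to expand the whole family, with nonnegative coefficients, in a short list of fixed densities. For a different reduction, which compresses the data rather than the family, see Zhang [27].

**THEOREM 5.1.** *Suppose that $\|\theta-\theta_0\|_\infty\le\kappa$ on $\Theta$, where $\theta_0\in\Theta$ and $\kappa>0$. Suppose that the law of $X$ is absolutely continuous with respect to $q(\cdot\mid\theta_0)$, and that $E\,e^{|t(X)|/\sigma}\le2$ for a known $\sigma>0$. Then for $N\ge3$ there are $m=O((\log N)^\nu)$ densities, not depending on the data, for which the algorithm of §4 satisfies*

$$\sup_{f\in\mathcal F}E\log\frac{f(X)}{p(X\mid\hat\alpha)}\le C_1\frac{(\log N)^\nu\log(\delta^{-1}\log N)}N$$

*with probability at least $1-\delta$, for any chosen $0<\delta\le1/2$. The constants depend only on $\nu$, $\kappa$ and $\sigma$.*

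*Proof.* Let $D=\lceil\max\{4,16\kappa\sigma\}\log N\rceil$. Partition the sample space into sets $O_\varsigma$, $\varsigma\in\{-1,1\}^\nu$, according to the signs of the components of $t(x)$, counting zero as positive. Consider the functions

$$1_{O_\varsigma}(x)\,q(x\mid\theta_0)\,e^{-\kappa|t(x)|}\prod_{l=1}^\nu|t_l(x)|^{j_l},\qquad j_1+\dots+j_\nu\le D,\tag{5.1}$$

where the $j_l$ are nonnegative integers. These functions are integrable. Discard those with integral zero, and normalize the rest to obtain $p_1,\dots,p_m$, repeating one if only one remains. Then $m\le2^\nu(D+1)^\nu$, and $p(X\mid\mathbf 1)>0$ with probability 1.

On $O_\varsigma$ we have

$$q(x\mid\theta)=\frac{a(\theta_0)}{a(\theta)}\,q(x\mid\theta_0)\,e^{-\kappa|t(x)|}e^V,\qquad V=\sum_l\bigl[\kappa+\varsigma_l(\theta_l-\theta_{0l})\bigr]\,|t_l(x)|.$$

The coefficients in $V$ lie in $[0,2\kappa]$, so $0\le V\le U$, where $U=2\kappa|t(x)|$. The Taylor polynomial of degree $D$ for $e^V$ equals $e^V\Pi(V)$, where $\Pi(V)$ is the probability that a Poisson variable with mean $V$ is at most $D$. The function $\Pi$ is decreasing.

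Replace $e^V$ by this polynomial. Almost everywhere, the result is a nonnegative combination of the $p_i$ which lies between $q(x\mid\theta)\Pi(U)$ and $q(x\mid\theta)$. Its coefficients therefore sum to at most 1. Integrate over the mixing distribution and normalize. For each $f\in\mathcal F$ this gives proportions $\alpha$ with $p(x\mid\alpha)\ge f(x)\Pi(U)$ almost everywhere. Hence

$$E\log\frac{f(X)}{p(X\mid\hat\alpha)}\le R(\hat\alpha)-E\log\Pi(U).\tag{5.2}$$

Markov's inequality gives $1-\Pi(U)\le2^{-D-1}e^U$, and so $-\log\Pi(U)\le e^{-D/4}$ when $U\le D/4$. In all cases $\Pi(U)\ge e^{-U}$. With $\sigma'=2\kappa\sigma$, we also have

$$U1_{\{U>D/4\}}\le2\sigma'e^{U/\sigma'}e^{-D/(8\sigma')}.$$

Therefore

$$-E\log\Pi(U)\le e^{-D/4}+4\sigma'e^{-D/(8\sigma')}\le\frac{1+8\kappa\sigma}N.$$

The result follows from (5.2) and Theorem 4.1.

Once the normalizing integrals in (5.1) have been computed, the storage and the work per observation are $O((\log N)^\nu)$. The moment condition holds for every density in $\mathcal F$, with a common $\sigma$, when $\Theta$ is a compact subset of the interior of the natural parameter space. Under that restriction, the theorem covers the Poisson, binomial, exponential and multivariate normal examples of [22, §5], including normal components with unequal covariance matrices.

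The estimate need not belong to $\mathcal F$. If the true density does, one may choose a member of $\mathcal F$ which minimizes the Hellinger distance to $p(\cdot\mid\hat\alpha)$ to within $N^{-1/2}$. By the triangle inequality, its squared Hellinger error obeys the bound of Theorem 5.1 with a larger constant. This step needs no further access to the data, but its cost is not included in our counts.

## 6. Performance of the algorithm

We return to known components. For fixed $\delta$, Theorem 4.1 gives loss $\varepsilon$ from $O(m\log m/\varepsilon)$ observations in $O(m^2\log m/\varepsilon)$ operations. Neither count can be improved by more than a factor $O(\log m)$. The lower bound on observations is classical; we include it because one application of Assouad's method gives both.

**THEOREM 6.1.** *Let $0<\varepsilon\le2^{-10}$ and $m_0=\lfloor m/2\rfloor$, and let $p_i$ be the point mass at $i$. Consider a possibly adaptive and randomized procedure which learns about $N$ observations only through at most $Q$ evaluations $p_i(x_k)$. Suppose that it attains $R\le\varepsilon$ with probability at least $0.9$ for every true vector of proportions. Then*

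$$N\ge\frac{m_0}{2^{11}\varepsilon},\qquad Q\ge\frac{m_0^2}{2^{13}\varepsilon}.$$

*Proof.* Put $\kappa=16\sqrt\varepsilon\le1/2$. For $\varsigma\in\{-1,1\}^{m_0}$, give the components $2l-1$ and $2l$ the proportions $(1\pm\varsigma_l\kappa)/(2m_0)$. We may let each evaluation reveal the values for both members of a pair.

Call an evaluation a *hit* if it is the first to locate the pair containing an observation. Let $h_l$ count the hits in pair $l$, and set $\bar h=\max_\varsigma E_\varsigma\sum_lh_l$. The pair containing an observation is uniformly distributed for every $\varsigma$. By the chain rule, the divergence between the laws of the procedure's history under $\varsigma$ and under $\varsigma$ with its $l$th sign reversed is

$$\kappa\log\frac{1+\kappa}{1-\kappa}\;E_\varsigma h_l\le4\kappa^2E_\varsigma h_l.$$

Suppose that $\bar h\le m_0/(8\kappa^2)$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances, averaged over $l$ and $\varsigma$, are at most $1/2$. Estimate $\varsigma_l$ by the sign of $\hat\alpha_{2l-1}-\hat\alpha_{2l}$. For some $\varsigma$, the expected fraction of wrong signs is then at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/7$.

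Each wrong sign adds at least $\kappa/m_0$ to $|\hat\alpha-\alpha^*|$. On the event just described, Pinsker's inequality gives $R\ge\kappa^2/128=2\varepsilon$, contrary to the hypothesis. Thus $\bar h>m_0/(2^{11}\varepsilon)$.

Clearly $\bar h\le N$. Also, an evaluation on an observation for which at most $m_0/2$ pairs have been excluded is a hit with conditional probability at most $2/m_0$. At most $2Q/m_0$ observations can receive more than $m_0/2$ evaluations. Hence $\bar h\le4Q/m_0$, which completes the proof.

The EM algorithm can fall far short of Theorem 4.1, even for two components and a correct model.

**THEOREM 6.2.** *For every $1\le j\le N/64$, there is a mixture of two known densities for which $j$ EM iterations from equal proportions, on a sample of size $N$, leave $R\ge1/(256j)$ with probability at least $1/2$.*

*Proof.* On $\{-1,1\}$ take $p_1(x)=(1+\mu x)/2$ and $p_2(x)=(1-\mu x)/2$, with $\mu=(8j)^{-1/2}$. Write $\vartheta=\alpha_1-\alpha_2$, and let the true value be $1/2$. If $\bar x$ is the sample mean, then the EM iteration is

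$$\vartheta^+=\vartheta+\frac{1-\vartheta^2}{1-\mu^2\vartheta^2}\,\mu(\bar x-\mu\vartheta).$$

Since $E\bar x=\mu/2$, Chebyshev's inequality gives $|\bar x|\le\mu$ with probability at least $1-4/(N\mu^2)\ge1/2$. On that event each step changes $\vartheta$ by at most $2\mu^2$, so $|\vartheta|\le1/4$ after $j$ steps. Pinsker's inequality gives $R\ge\mu^2/32=1/(256j)$, and the proof is complete.

Finally, a variant of the algorithm has the same limiting distribution as the maximum-likelihood estimate in regular problems (cf. [22, Thm. 3.1]). Choose $N_0<N$, use the schedule (4.3) for sample size $N_0$, and add $N-N_0$ observations to step 1 of the last stage. This is still a single pass. Since Theorem 4.2 permits $n'>n$, the bound of Theorem 4.1 holds with $N_0$ in place of $N$.

**THEOREM 6.3.** *Fix the components and the distribution of $X$, and write $\mathbf p=(p_1,\dots,p_m)^T$. Suppose that $\alpha^*>0$ and that*

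$$H_*=E\frac{\mathbf p(X)\mathbf p(X)^T}{p(X\mid\alpha^*)^2}$$

*is nonsingular. Let $\delta$ and $N_0$ depend on $N$ so that*

$$\delta\to0,\qquad N_0/N\to0,\qquad\sqrt N\log(1/\delta)/N_0\to0.$$

*Then $\sqrt N(\hat\alpha-\alpha^*)$ is asymptotically normal with mean zero and covariance $H_*^{-1}-\alpha^*\alpha^{*T}$. If the model is correct, the block of this matrix belonging to $\alpha_1,\dots,\alpha_{m-1}$ is the inverse Fisher information.*

*Proof.* We use the notation of Theorem 4.2 for the last stage. There $\varepsilon=o(N^{-1/2})$, $n\ge1/\varepsilon$ and $n'/N\to1$. With probability tending to 1, $y$ is $\varepsilon$-centered and (4.9)–(4.12) hold. The convex function $\Delta$ has zero gradient and positive definite Hessian $H_*$ at $\alpha^*$. Thus $y$ and $y^+$ converge to $\alpha^*$ in probability.

For $s\in[0,2]^m$, convexity, (4.10) and (4.12) give

$$-\varepsilon-\langle y\nabla\Delta(y^+),s-\mathbf 1\rangle\le G_{\lambda/2}(y^+,ys)\le\frac\varepsilon2+\langle\bar\xi-\zeta,s-\mathbf 1\rangle.$$

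Optimizing over $s$, we obtain

$$|y\nabla\Delta(y^+)-\zeta+\bar\xi|\le2\varepsilon.\tag{6.1}$$

By (4.9) and (4.12),

$$\sum_kE_k\|\xi_k\|_2^2\le16\sum_kE_kd_k\le1024\,n\varepsilon$$

with probability tending to 1. Stop the martingale before this predictable sum exceeds $1024\,n\varepsilon$, and apply Chebyshev's inequality. It follows that $\bar\xi=O_P(\sqrt{\varepsilon/n})=o_P(N^{-1/2})$.

Let $Z$ be the average of $\mathbf p(x)/p(x\mid\alpha^*)-\mathbf 1$ over the $n'$ observations of step 1. Its summands are bounded and have mean zero and covariance $H_*-\mathbf 1\mathbf 1^T$. The vector $\zeta/y$ is the corresponding centered average with $y$ in place of $\alpha^*$. These observations are independent of $y$, and $\mathbf p(x)/p(x\mid y)$ converges uniformly in $x$ as $y\to\alpha^*$. A conditional application of Chebyshev's inequality gives $\zeta/y=Z+o_P(N^{-1/2})$.

By (6.1) and a first-order expansion of $\nabla\Delta$ at $\alpha^*$,

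$$y^+-\alpha^*=H_*^{-1}Z+o_P(N^{-1/2}).$$

Since $H_*\alpha^*=\mathbf 1$, we have $\mathbf 1^TH_*^{-1}Z=\alpha^{*T}Z=0$. Normalizing $y^+$ therefore does not alter this expansion, and the central limit theorem gives the asserted limit.

Let $A$ be the $m\times(m-1)$ Jacobian of $\alpha$ with respect to $\alpha_1,\dots,\alpha_{m-1}$. In a correct model the Fisher information is $A^TH_*A$. The columns of $A$ are $H_*$-orthogonal to $\alpha^*$, and $\alpha^{*T}H_*\alpha^*=1$. Hence

$$A(A^TH_*A)^{-1}A^T=H_*^{-1}-\alpha^*\alpha^{*T},$$

which proves the last assertion.

For example, one may take $\delta=1/\log N$ and $N_0=\lfloor N/\log\log N\rfloor$ for large $N$. The same estimate is then asymptotically efficient in every regular problem and, with probability at least $1-1/\log N$, has loss $O(m\log m\,(\log\log N)^2/N)$ uniformly over all problems.

We close with the limits of these results. The constants in (4.3) were chosen to keep the proof short and are far too conservative for practice; we report no numerical experiments. We do not know whether the factor $\log m$ can be removed at the same cost. For unknown component parameters, our results concern the fitted density and do not give the maximum-likelihood estimate with a prescribed number of components.
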